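# Hamming spheres are nearly the worst predetermined dictionaries at low rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the Gilbert–Varshamov guarantee for codes inside a predetermined dictionary can be improved. Fix $0<a<\frac12$. We show that any $M$ binary words of length $n$ and weight $\lfloor an\rfloor$ can be mapped into any dictionary as large as the Hamming sphere of that radius, so that each distance, truncated at $2a(1-a)n$, drops by at most $O(n^{1/3}(\ln nM)^{2/3})$. At a small rate $R$, the best relative distance in the worst dictionary therefore equals that of constant weight codes up to $O(R^{2/3})$. As $R\to0$ this error is negligible compared with the loss of distance caused by the rate, whether or not the Gilbert–Varshamov bound is tight. We prove a corresponding low rate result for every finite alphabet with a squared Euclidean distance, with products of type classes in place of spheres.

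**Key words:** Predetermined dictionaries, minimum distance, constant weight codes.

**AMS Subject Classification:** 94B65, 05D05.

## 1 Introduction

Suppose that codewords must come from a given set of words, called a dictionary, about which only the size is known. Ganesan [7] showed that every binary dictionary with $e^{\alpha n}$ words contains a code of relative distance $\delta<\frac12$ and rate close to $\alpha-h(\delta)$, where $h$ is the binary entropy function. He used these codes on non-stationary channels with substitutions and erasures.

A better guarantee follows from isoperimetric results. Write $\alpha=h(a)$ with $a<\frac12$. Ahlswede and Althöfer [1] showed that the sphere of radius $an$ asymptotically minimizes the average distance among sets of its size. Kirshner and Samorodnitsky [9, Theorem 1.6] showed that it also nearly maximizes the number of close pairs (see [12] for larger alphabets). By Turán's theorem, every dictionary therefore attains the Gilbert–Varshamov bound *for the sphere*. This is the closest earlier work known to us.

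At a small rate $R$, that argument gives relative distance $2a(1-a)-\Theta(\sqrt R)$. The linear programming bounds for the sphere only force a loss of order $\sqrt{R/\ln(1/R)}$. Thus these results allow the worst dictionary to lose an unbounded factor more than the sphere does. Pair counting does not resolve this, since it says nothing about codes that beat the Gilbert–Varshamov bound.

In this paper we show that the ratio of the two losses tends to one as $R\to0$. We do so by moving an *arbitrary* constant weight code into an *arbitrary* dictionary. We do not determine the optimal distance of constant weight codes, which to our knowledge remains open. For codes of polynomial size and dyadic $a$, the method does determine the order of the loss, and this is smaller than the loss given by pair counting.

Section 2 states the binary result and derives two consequences. Section 3 states the result for general alphabets. Both theorems are proved in Section 4. All logarithms are natural. The letter $K$ denotes a positive constant that may change from line to line and depends only on $\alpha$, the alphabet and the distance.

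## 2 Binary Channels

Let $d$ be the Hamming distance on $\{0,1\}^n$. A code corrects every pattern of $T_f$ substitutions and $T_e$ erasures with $2T_f+T_e<t$ exactly when its minimum distance is at least $t$. This is the property used in [7], so we measure a dictionary by the minimum distances that it supports.

### Dictionaries

For a dictionary $\mathcal D$ and an integer $M\ge2$, let $\Delta(\mathcal D,M)$ be the largest minimum distance of a code with $M$ words contained in $\mathcal D$. We set $\Delta(\mathcal D,M)=0$ if $\#\mathcal D<M$.

**Definition 1.** The *exponent* of a sequence of dictionaries $\mathcal F=\{\mathcal D_n\}$ is $\liminf_n\frac1n\ln\#\mathcal D_n$. For $R>0$ let
$$\delta(\mathcal F,R):=\liminf_n\frac1n\Delta\big(\mathcal D_n,\lceil e^{nR}\rceil\big),\qquad \delta^*(\alpha,R):=\inf_{\mathcal F}\delta(\mathcal F,R),$$
where the infimum is over all sequences of exponent at least $\alpha$.

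Fix $0<a<\frac12$ and put $\alpha=h(a)$ and $\delta_0=2a(1-a)$. Let $S_n$ be the set of words of weight $\lfloor an\rfloor$. The sequence $\mathcal S=\{S_n\}$ has exponent $\alpha$.

**Theorem 1.** *Let $\mathcal C\subseteq S_n$ have $M\ge2$ words and let $\mathcal D\subseteq\{0,1\}^n$ satisfy $\#\mathcal D\ge\#S_n/M$. There is a map $\varphi:\mathcal C\to\mathcal D$ such that*
$$d(\varphi(c),\varphi(c'))\ge\min\{d(c,c'),\delta_0n\}-Kn^{1/3}(\ln nM)^{2/3}\tag{2.1}$$
*for all $c,c'\in\mathcal C$. Here $K$ depends only on $a$.*

The first consequence concerns positive rates.

**Corollary 1.** *For all sufficiently small $R>0$,*
$$\delta(\mathcal S,R)-KR^{2/3}\le\delta^*(\alpha,R)\le\delta(\mathcal S,R)\le\delta_0-K^{-1}\sqrt{R/\ln(1/R)}.$$
*In particular,*
$$\lim_{R\to0}\frac{\delta_0-\delta^*(\alpha,R)}{\delta_0-\delta(\mathcal S,R)}=1.$$

Thus, to leading order at low rates, the guarantee for arbitrary dictionaries can be improved exactly as far as constant weight codes can. We do not claim that $\delta^*(\alpha,R)=\delta(\mathcal S,R)$ at a fixed rate, or that the exponent $2/3$ is optimal.

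The second consequence concerns a range in which codes beyond the Gilbert–Varshamov bound are available.

**Corollary 2.** *Let $a\in(0,\frac12)$ be a dyadic rational and let $\ell\ge2$ be an integer. As $n\to\infty$,*
$$\min_{\#\mathcal D\ge\#S_n}\Delta(\mathcal D,n^\ell)=\delta_0n-\Theta(\sqrt n),$$
*with constants depending on $a$ and $\ell$.*

For comparison, pair counting loses order $\sqrt{n\ln n}$ here, even when $\mathcal D=S_n$.

### Proof of Corollary 1

We use the Kabatiansky–Levenshtein bound [8]. For fixed $0<\tau<1$, a set of unit vectors in $\mathbb R^N$ with pairwise inner products at most $\tau$ has size at most
$$\exp\big(N[(1+s)\ln(1+s)-s\ln s+o(1)]\big),\qquad s=\tfrac12\big((1-\tau^2)^{-1/2}-1\big).$$
The coefficient of $N$ is $O(\tau^2\ln(1/\tau))$ as $\tau\to0$. So for fixed $q$, small $R$ and large $n$, any $\lceil e^{nR}\rceil$ unit vectors in $\mathbb R^{qn}$ include two with inner product at least
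$$K^{-1}\sqrt{R/\ln(1/R)}.\tag{2.2}$$

Subtracting $\lfloor an\rfloor/n$ from each coordinate turns the words of $S_n$ into vectors of a common squared length $\delta_0n/2+O(1)$. If two of these vectors have cosine $t$, the words are at distance
$$(\delta_0n+O(1))(1-t).\tag{2.3}$$
Together with (2.2), this gives the third inequality of the corollary. The second holds by definition. For the first, apply Theorem 1 to an optimal code in $S_n$ with $M=\lceil e^{nR}\rceil$ words. Its size hypothesis holds for large $n$ in every sequence of exponent at least $\alpha$. The limit follows because $R^{2/3}=o\big(\sqrt{R/\ln(1/R)}\big)$. ∎

### Proof of Corollary 2

*Step 1: Upper bound.* We apply the usual cubic polynomial bound to $\mathcal D=S_n$. Suppose that $M$ unit vectors in $\mathbb R^n$ have inner products $t_{ij}\le\tau:=1/(2\sqrt n)$ for $i\ne j$. The polynomial
$$(t-\tau)(t+2\tau)^2=t^3+3\tau t^2-4\tau^3$$
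is nonpositive for $t\le\tau$ and is at most $3$ at $t=1$. Summing over all ordered pairs, and using $\sum t_{ij}^3\ge0$ and $\sum t_{ij}^2\ge M^2/n$, gives $M^2n^{-3/2}\le3M$. This fails for $M=n^\ell$ and large $n$. By (2.3), we get $\Delta(S_n,n^\ell)\le\delta_0n-K^{-1}\sqrt n$.

*Step 2: Lower bound.* We start from a standard character sum construction. Choose $s$ and $G\subseteq\{\pm1\}^s$ with $\#G=a2^s$. By the prime number theorem with its classical error term, there is a prime $P\in[n-n/\ln n,n]$ for large $n$. Let $\chi$ be the quadratic character of $\mathbb F_P$. Choose distinct monic irreducible polynomials $g_{j,1},\dots,g_{j,s}$ of degree $\ell+1$, for $1\le j\le n^\ell$. There are enough of these for large $n$, and they have no roots in $\mathbb F_P$.

Let word $j$ have a one at position $i\in\mathbb F_P$ exactly when
$$\big(\chi(g_{j,1}(i)),\dots,\chi(g_{j,s}(i))\big)\in G.$$
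Weil's bound [10, Theorem 5.41] gives $|\sum_i\chi(g(i))|\le(\deg g-1)\sqrt P$ for every nonconstant monic squarefree $g$. Expanding the indicator of $G$ in monomials, we find that all weights are $aP+O(\sqrt n)$ and all pairwise overlaps are $a^2P+O(\sqrt n)$.

Fill the other $n-P\le n/\ln n$ positions with independent bits of mean $a$. By Hoeffding's inequality and a union bound, some outcome has all weights $an+O(\sqrt n)$ and all overlaps $a^2n+O(\sqrt n)$. Changing $O(\sqrt n)$ bits in each word gives a code in $S_n$ with minimum distance at least $\delta_0n-O(\sqrt n)$. Theorem 1 moves it into $\mathcal D$ with a further loss of $o(\sqrt n)$. ∎

## 3 General channels

Let $\mathcal X$ be an alphabet of size $q\ge2$. We assume that
$$d(x,y)=\|v_x-v_y\|^2\tag{3.1}$$
for distinct points $v_x\in\mathbb R^q$, and we extend $d$ to words by summing over coordinates. This covers the Hamming and Lee distances, and the distance governing pairwise errors on a Gaussian channel with a finite signal set. Definition 1 applies without change.

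For a distribution $p$ on $\mathcal X$, let $H(p)$ be its entropy and put
$$m(p):=\sum_xp(x)v_x,\qquad Q(p):=\sum_{x,y}p(x)p(y)d(x,y)=2\sum_xp(x)\|v_x-m(p)\|^2.$$
A *profile* $\nu$ is a finitely supported probability measure on the set of such distributions. Fix $0<\alpha<\ln q$ and let
$$\delta_0:=\min\Big\{\sum_p\nu(p)Q(p):\ \sum_p\nu(p)H(p)=\alpha\Big\}.\tag{3.2}$$
A profile attaining the minimum is called *extremal*. In the binary Hamming case, (3.2) equals $2a(1-a)$, as we check in Lemma 1.

Each profile gives a sequence $\mathcal T_\nu=\{T_{\nu,n}\}$ of *product dictionaries*. Split the coordinates into blocks indexed by the support of $\nu$, where block $p$ has length $\nu(p)n+O(1)$. Choose a type $\hat p=p+O(1/n)$ for that block. Then $T_{\nu,n}$ consists of the words having the chosen type in every block. Any fixed rounding rule may be used. If $\nu$ is extremal, then $\mathcal T_\nu$ has exponent $\alpha$. Put
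$$\delta_{\rm prod}(\alpha,R):=\inf\{\delta(\mathcal T_\nu,R):\nu\text{ extremal}\}.$$

**Theorem 2.** *Assume (3.1) and $0<\alpha<\ln q$. There is $\kappa>0$, depending only on $d$ and $\alpha$, such that for all sufficiently small $R>0$,*
$$\delta_{\rm prod}(\alpha,R)-KR^{1/2+\kappa}\le\delta^*(\alpha,R)\le\delta_{\rm prod}(\alpha,R)\le\delta_0-K^{-1}\sqrt{R/\ln(1/R)}.$$
*In particular, $(\delta_0-\delta^*(\alpha,R))/(\delta_0-\delta_{\rm prod}(\alpha,R))\to1$ as $R\to0$.*

### Example

Take the Hamming distance with $q\ge3$, so that $Q(p)=1-\sum_xp(x)^2$. Let $p_a=(1-a,\frac a{q-1},\dots,\frac a{q-1})$. By Lemma 1 below, extremal profiles are supported on the minimizers of $Q-\lambda H$ for some $\lambda>0$. These are the equilibrium states of the Curie–Weiss–Potts model. By [6], the set of minimizers is one of the following:

- the uniform distribution alone;
- the $q$ permutations of a single $p_a$ with $a<1/q$;
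- the uniform distribution together with the permutations of $p_{1/q}$.

Up to relabelling letters within blocks, the dictionaries in Theorem 2 are therefore as follows. If $\alpha\le H(p_{1/q})$, all blocks have composition $p_a$, where $H(p_a)=\alpha$. Otherwise a fraction
$$\frac{\alpha-H(p_{1/q})}{\ln q-H(p_{1/q})}$$
of the coordinates has uniform composition, and the rest has composition $p_{1/q}$.

## 4 Proof of Theorems 1 and 2

We work in the setting of Section 3. First we describe a random map that copies a codeword into a dictionary one letter at a time. Next we show that either randomly chosen words already have distance $\delta_0n$, or the dictionary has a large part in which nearly all letters can be copied. The two theorems then follow from two choices of the copying probabilities.

We write $|p-p'|$ for the $\ell_1$ distance between distributions.

### 4.1 The extremal distributions

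**Lemma 1.** *There is $\lambda>0$ such that*
$$f(p):=Q(p)-\delta_0-\lambda(H(p)-\alpha)\ge0$$
*for all $p$. The zero set $Z$ of $f$ is finite and nonempty. Its elements are strictly positive and have distinct means $m(p)$. A profile of mean entropy $\alpha$ is extremal exactly when it is supported on $Z$. For some integer $k\ge2$,*
$$f(p)\ge K^{-1}\operatorname{dist}(p,Z)^k.\tag{4.1}$$
*In the setting of Section 2, $Z$ consists of the Bernoulli distributions with means $a$ and $1-a$, and we may take $k=2$.*

*Proof.* As a function of $\alpha$, (3.2) is the lower boundary of the convex hull of the compact set $\{(H(p),Q(p))\}$. It is convex, vanishes at $0$ and is positive for $\alpha>0$. A supporting line at $\alpha$ therefore has a slope $\lambda>0$. This gives $f\ge0$, the description of extremal profiles, and $Z\ne\emptyset$.

Entropy has infinite inward derivative at the boundary of the simplex, so each $p\in Z$ is strictly positive. By Lagrange multipliers, $2\|v_x-m(p)\|^2+\lambda\ln p(x)$ does not depend on $x$. Averaging with respect to $p$ identifies the constant, and we get
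$$\lambda\ln p(x)=\delta_0-\lambda\alpha-2\|v_x-m(p)\|^2.\tag{4.2}$$
Thus $m(p)$ determines $p\in Z$.

By (4.2), finiteness of $Z$ is a statement about the modes of a Gaussian mixture. We recall Ax's theorem being used for that question and claim no novelty for this step. The theorem [3] says that if analytic germs $y_1,\dots,y_r$ in one variable, $r\ge1$, are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

If the compact real analytic set $Z$ were infinite, it would contain a nonconstant analytic arc $p_t$ [4]. Choose a maximal subfamily $y_1,\dots,y_r$ of the functions $\ln p_t(x)$ that is independent in the above sense. Every $p_t(x)$ is algebraic over $\mathbb C(e^{y_1},\dots,e^{y_r})$, so the field generated by the $p_t(x)$ has transcendence degree at most $r$. By (4.2) this field also contains $y_1,\dots,y_r$, a contradiction.

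Near each zero, (4.1) is the Łojasiewicz inequality for the analytic function $f$ [4]. Elsewhere it follows by compactness.

In the binary case, identify $p$ with its mean and take $\lambda=(1-2a)/\operatorname{artanh}(1-2a)$. With $y=1-2p$, the derivative of $2p(1-p)-\lambda h(p)$ is
$$2y\big(1-\lambda\operatorname{artanh}(y)/y\big).$$
The function $\operatorname{artanh}(y)/y$ has positive derivative on $(0,1)$. So the only minimum on $[0,\frac12]$ is at $a$, and the second derivative there is positive. With the symmetry $p\mapsto1-p$, this proves the last assertion and shows that (3.2) equals $2a(1-a)$. ∎

Define
$$\gamma(p,p'):=\tfrac12f(p)+\tfrac12f(p')+\|m(p)-m(p')\|^2.$$
There is $u_0\in(0,1)$ with the following property. If $0<u\le u_0$ and $p^*$ is a point of $Z$ nearest to $p'$, then
$$|p-p^*|>u\quad\Longrightarrow\quad\gamma(p,p')\ge K^{-1}u^k.\tag{4.3}$$
Indeed, if $p$ or $p'$ is farther than $u$ from $Z$, this follows from (4.1). Otherwise they are within $u$ of different points of $Z$, and their means are a fixed distance apart.

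### 4.2 Copying a code into a dictionary

Let $\mathcal E\subseteq\mathcal X^n$ be nonempty. For $x\in\mathcal E$, let $r_i=r_i^x$ be the law of the $i$th letter of a uniform word of $\mathcal E$, given that its earlier letters agree with $x$. Then
$$\prod_{i=1}^nr_i(x_i)=\frac1{\#\mathcal E}.\tag{4.4}$$

Let $T\subseteq\mathcal X^N$ be a product of at most $\#Z$ type classes. We assume that every entry of every block type is at least half the smallest entry occurring in $Z$. Write $\hat p_j$ for the type of the block containing coordinate $j$.

Choose a set $A\subseteq\{1,\dots,n\}$ and identify it with a set of $\#A$ coordinates of $T$. A *copying rule* assigns to each prefix $x_1,\dots,x_{i-1}$ a number $\rho_i\in[0,1]$, such that $r_i\ge\rho_i\hat p_i$ for $i\in A$ and $\rho_i=0$ for $i\notin A$.

A copying rule defines a random map $\varphi:T\to\mathcal E$. Draw one uniform permutation of the coordinates within each block, to be used for all words of $T$. Given $c\in T$, let $z$ be the permuted word and build $x=\varphi(c)$ from left to right:

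- with probability $\rho_i$, set $x_i=z_i$;
- otherwise draw $x_i$ from $(r_i-\rho_i\hat p_i)/(1-\rho_i)$, which means $r_i$ when $i\notin A$.

These choices use independent randomness for different words. In both cases $r_i(x_i)>0$, so $x\in\mathcal E$.

Coupling through conditional laws goes back to Marton [11]. The additional point here is that (4.4) and the types in $T$ hold exactly. As a result, the fluctuation of a distance is governed by the probabilities of *not* copying.

For $c,c'\in T$ and a block $b$ of length $N_b$ and type $\hat p_b$, put
$$t_b:=\frac1{N_b}\sum_{j\in b}\big\langle v_{c_j}-m(\hat p_b),\,v_{c'_j}-m(\hat p_b)\big\rangle.$$
Then
$$d(c,c')=\sum_bN_b\big(Q(\hat p_b)-2t_b\big).\tag{4.5}$$
For $i\in A$, let $t_i$ be the value for the block containing $i$. For $i\notin A$, let $t_i=0$. Primed quantities below refer to $x'=\varphi(c')$.

**Proposition 1.** *Let $0<\theta\le\theta_0:=1/(2\lambda)$ and $L>0$, and let $\mathcal E_0\subseteq\mathcal E$ have at most $e^{-L}\#\mathcal E$ words. Fix distinct $c,c'\in T$. With probability at least $1-3(N+1)^{q^2\#Z}e^{-L}$, the words $x,x'$ lie outside $\mathcal E_0$ and satisfy*
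$$\begin{aligned}d(x,x')\ge{}&n\delta_0+\lambda(\ln\#\mathcal E-\alpha n)-K\theta(N-\#A)-L/\theta\\&+\sum_{i=1}^n\Big[\gamma(r_i,r_i')-2\rho_i\rho_i't_i-K\theta(2-\rho_i-\rho_i')\Big].\end{aligned}\tag{4.6}$$
*Also, two independent uniform words of $\mathcal E$ satisfy*
$$d(x,x')\ge n\delta_0+\lambda(\ln\#\mathcal E-\alpha n)+\sum_{i=1}^n\gamma(r_i,r_i')-K\theta n-L/\theta\tag{4.7}$$
*with probability at least $1-e^{-L}$.*

### Proof of Proposition 1

*Step 1: An independent model.* Let the pairs $(z_j,z_j')$ be independent, each distributed according to the joint type of $(c,c')$ in its block. Run the copying procedure on these words. Let $G$ be the event that $(z,z')$ has exactly the same joint type as $(c,c')$ in every block. Conditioning on $G$ recovers the original experiment, and the method of types [5, Chapter 2] gives
$$\mathbb P(G)\ge(N+1)^{-q^2\#Z}.\tag{4.8}$$

We work in the independent model. At time $i$ we reveal $x_i,x_i'$, and also $z_i,z_i'$ if $i\in A$. Given the past, $x_i$ has law $r_i$. Hence $x$ is uniform on $\mathcal E$, and so is $x'$. The probability that either lies in $\mathcal E_0$ is at most $2e^{-L}$.

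For $i\in A$, the letters $x_i,x_i'$ are independent given the past and $(z_i,z_i')$. The conditional mean of $v_{x_i}-m(r_i)$ is then $\rho_i(v_{z_i}-m(\hat p_i))$. So for every $i$,
$$\mathbb E[d(x_i,x_i')\mid\text{past}]=\tfrac12Q(r_i)+\tfrac12Q(r_i')+\|m(r_i)-m(r_i')\|^2-2\rho_i\rho_i't_i.$$
Define
$$\xi_i:=d(x_i,x_i')+\tfrac\lambda2\ln\big(r_i(x_i)r_i'(x_i')\big),\qquad\zeta_j:=d(z_j,z_j')+\tfrac\lambda2\ln\big(\hat p_j(z_j)\hat p_j(z_j')\big).$$
By (4.4) and the definition of $f$,
$$\sum_i\xi_i=d(x,x')-\lambda\ln\#\mathcal E,\qquad\mathbb E[\xi_i\mid\text{past}]=\delta_0-\lambda\alpha+\gamma(r_i,r_i')-2\rho_i\rho_i't_i.\tag{4.9}$$
On $G$ we have $\sum_j(\zeta_j-\mathbb E\zeta_j)=0$.

*Step 2: A moment estimate.* Put $W_i=\xi_i-\zeta_i$ for $i\in A$ and $W_i=\xi_i$ for $i\notin A$. Put $V_i=2-\rho_i-\rho_i'$. After time $n$, add one step for each of the $N-\#A$ unused coordinates $j$ of $T$, with $W=-\zeta_j$ and $V=1$. We claim that at every step
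$$\mathbb E\big[W^2e^{\theta_0|W|}\mid\text{past}\big]\le KV.\tag{4.10}$$
This is clear for the added steps, because $\zeta_j$ is bounded.

Suppose that $\rho_i,\rho_i'\ge\frac12$. Since $\rho_i\le r_i(y)/\hat p_i(y)\le1+K(1-\rho_i)$, we have $|\ln(r_i(y)/\hat p_i(y))|\le K(1-\rho_i)$ for all $y$, and likewise for $r_i'$. Thus $|W_i|\le K$ always, and $|W_i|\le KV_i$ when both letters are copied. The latter event has probability at least $1-V_i$, so (4.10) holds.

In the remaining case $V_i\ge\frac12$, and
$$|W_i|\le K-\tfrac\lambda2\ln\big(r_i(x_i)r_i'(x_i')\big).$$
The conditional mean of $1/r_i(x_i)$ is at most $q$. By Cauchy–Schwarz, $\mathbb E[e^{2\theta_0|W_i|}\mid\text{past}]\le K$, and again (4.10) holds.

*Step 3: Concentration.* From (4.10) and $e^{-y}\le1-y+y^2e^{|y|}$ we get
$$\mathbb E[e^{-\theta W}\mid\text{past}]\le\exp\big(-\theta\,\mathbb E[W\mid\text{past}]+K\theta^2V\big).$$
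Iterating this and applying Markov's inequality, we have
$$\sum\big(W-\mathbb E[W\mid\text{past}]\big)\ge-K\theta\sum V-L/\theta$$
outside an event of probability at most $e^{-L}$. On $G$, the left side equals $\sum_i(\xi_i-\mathbb E[\xi_i\mid\text{past}])$, so (4.9) gives (4.6). Dividing the total failure probability $3e^{-L}$ by the bound (4.8) proves the first assertion.

For (4.7), use the same argument with all $\rho_i=0$ and with $z,z',\zeta$ and $G$ omitted. ∎

### 4.3 Dictionaries without codes of large distance

The next result finds approximate product structure in a dictionary. It is similar in spirit to the structure theorems for measures of low complexity (see [2]), though we do not use them.

**Proposition 2.** *There are constants $\epsilon_0\in(0,1)$ and $K_1$ with the following property. Let $1\le L\le\epsilon_0n$, let $M\ge2$ satisfy $M^2\le e^L$, and let $\mathcal D\subseteq\mathcal X^n$ have at least $e^{\alpha n-L}$ words. Then*
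$$\Delta(\mathcal D,M)\ge n\delta_0-K_1\sqrt{nL}.\tag{4.11}$$
*If $\Delta(\mathcal D,M)<n\delta_0$, then there are $\mathcal E\subseteq\mathcal D$ with $\#\mathcal E\ge e^{-L}\#\mathcal D$ and $p_1^*,\dots,p_n^*\in Z$ such that for each $0<u\le u_0$,*
$$\#\{i:|r_i^x-p_i^*|>2u\}\le Ku^{-k}\sqrt{nL}\tag{4.12}$$
*for all $x\in\mathcal E$ outside a set $\mathcal E_0$ of size at most $e^{-L}\#\mathcal E$. Here $r_i^x$ are the conditional laws of $\mathcal E$.*

### Proof of Proposition 2

*Step 1: Random codes.* Let $p_i^x$ be the conditional laws of $\mathcal D$, and put $\Gamma(x,x')=\sum_i\gamma(p_i^x,p_i^{x'})\ge0$. Apply (4.7) to $\mathcal D$ with $\theta=\sqrt{L/n}$. With probability at least $1-e^{-L}$, two independent uniform words satisfy
$$d(x,x')\ge n\delta_0+\Gamma(x,x')-K_1\sqrt{nL}.$$
Choose $M$ independent words. A union bound over the pairs proves (4.11). The words are distinct because the lower bound is positive when $\epsilon_0$ is small.

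If $\mathbb P(\Gamma\le K_1\sqrt{nL})\le e^{-L}$, the same union bound gives $\Delta(\mathcal D,M)\ge n\delta_0$. Otherwise there is a word $x'$ for which
$$\mathcal E:=\{x\in\mathcal D:\Gamma(x,x')\le K_1\sqrt{nL}\}$$
has at least $e^{-L}\#\mathcal D$ elements. Let $p_i^*$ be a point of $Z$ nearest to $p_i^{x'}$. By (4.3), every $x\in\mathcal E$ satisfies
$$\#\{i:|p_i^x-p_i^*|>u\}\le Ku^{-k}\sqrt{nL}.\tag{4.13}$$

*Step 2: Passing from $\mathcal D$ to $\mathcal E$.* Let $x$ be uniform on $\mathcal E$ and put $B_i=\sum_y\sqrt{r_i^x(y)p_i^x(y)}>0$. Cauchy–Schwarz gives $|r_i^x-p_i^x|^2\le4(1-B_i^2)$, so $B_i\le\exp(-|r_i^x-p_i^x|^2/8)$. The product
$$\prod_iB_i^{-1}\sqrt{p_i^x(x_i)/r_i^x(x_i)}=\sqrt{\#\mathcal E/\#\mathcal D}\;\prod_iB_i^{-1}$$
has mean one. Therefore
$$\mathbb E\exp\Big(\tfrac18\sum_i|r_i^x-p_i^x|^2\Big)\le e^{L/2}.$$
Outside a set of probability at most $e^{-L}$, the sum is at most $12L$. In that case at most $12L/u^2\le12u^{-k}\sqrt{nL}$ indices have $|r_i^x-p_i^x|>u$. Together with (4.13), this proves (4.12). ∎

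### 4.4 Proof of Theorem 1

Put $L=20\ln(nM)$. By increasing $K$, we may assume that $n$ is large and $L/n$ is small, since otherwise the right side of (2.1) is negative. Then $\#\mathcal D\ge e^{\alpha n-L}$ and Proposition 2 applies.

If $\Delta(\mathcal D,M)\ge n\delta_0$, map $\mathcal C$ bijectively onto a code attaining this distance. Otherwise take $\mathcal E$, $\mathcal E_0$ and $p_i^*$ from Proposition 2. Complementing a coordinate throughout $\mathcal D$ preserves distances. We may therefore assume that every $p_i^*$ is the Bernoulli distribution $p^*$ with mean $a$. Fix $u\le u_0$ so small that $p^*$ is the nearest point of $Z$ to every distribution within $2u$ of it.

Let $T=S_n$, with type $\hat p$. Take $A=\{1,\dots,n\}$ and copy as often as possible:
$$\rho_i:=\min_yr_i(y)/\hat p(y).$$
Then $1-\rho_i\le K(|r_i-p^*|+1/n)$. Apply Proposition 1 with $\theta=(L/n)^{1/3}$. Since $3M^2(n+1)^8e^{-L}<1$, some outcome of $\varphi$ satisfies its conclusion for all pairs in $\mathcal C$.

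Fix such a pair. If $|r_i-p^*|\le2u$, then (4.1) with $k=2$ gives
$$\tfrac12f(r_i)-K\theta(1-\rho_i)\ge K^{-1}|r_i-p^*|^2-K\theta|r_i-p^*|-K/n\ge-K\theta^2-K/n.$$
At the other indices the left side is at least $-K\theta$, and by (4.12) there are at most $K\sqrt{nL}$ of them. The same estimates hold for $r_i'$.

There is only one block, so all $t_i$ have a common value $t$. By (4.5),
$$2\sum_i\rho_i\rho_i't\le2n\max\{t,0\}\le\max\{n\delta_0-d(c,c'),0\}+K.$$
Substitute these estimates and $\ln\#\mathcal E\ge\alpha n-2L$ into (4.6). We obtain
$$d(\varphi(c),\varphi(c'))\ge\min\{d(c,c'),n\delta_0\}-K\big(L+n\theta^2+\theta\sqrt{nL}+L/\theta\big).$$
Each term in the last bracket is at most $n^{1/3}L^{2/3}$. ∎

### 4.5 Proof of Theorem 2

Let $\nu$ be extremal. To $c\in T_{\nu,N}$ associate the vector
$$\bar c:=\big(v_{c_j}-m(\hat p_j)\big)_{j\le N}\in\mathbb R^{qN}.$$
These vectors have a common squared length $N\delta_0/2+O(1)$, and $d(c,c')=\|\bar c-\bar c'\|^2$. Hence (2.2) gives
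$$\delta(\mathcal T_\nu,R)\le\delta_0-K^{-1}\sqrt{R/\ln(1/R)}.\tag{4.14}$$
This proves the third inequality of the theorem. The second holds by definition.

For the first inequality we must allow several blocks. A pair of codewords may then have $t_b>0$ in one block and $t_b<0$ in another. To preserve the cancellation, we copy at the same rate in every block.

Fix a small $R$ and a sequence $\{\mathcal D_n\}$ of exponent at least $\alpha$. Put
$$u=R^{1/(8k)},\qquad M=\lceil e^{nR}\rceil,\qquad L=3nR.$$
From now on $n$ is large in terms of $R$ and the sequence. Terms $O(1)$ may depend on $R$, but $K$ does not.

*Step 1: A finite set of profiles.* Call an extremal profile *basic* if it is supported on one point, or on two points with $H(p)<\alpha<H(p')$. There are finitely many basic profiles. Every nonnegative measure $\mu$ on $Z$ with $\sum_p\mu(p)(H(p)-\alpha)=0$ is a nonnegative combination of them. To see this, repeatedly subtract the largest possible multiple of a basic profile supported inside the support of $\mu$.

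Let $\mathcal N$ consist of the normalizations of the nonzero combinations of basic profiles with coefficients in $\{0,u,2u,\dots\}\cap[0,1]$. This is a finite nonempty set of extremal profiles. Define
$$g:=\delta_0-\min_{\nu\in\mathcal N}\delta(\mathcal T_\nu,R)+R.$$
By (4.14), $g\ge R$. It suffices to prove
$$\Delta(\mathcal D_n,M)\ge n\big(\delta_0-g-K\sqrt{uR}\big),\tag{4.15}$$
since this gives the first inequality with $\kappa=1/(16k)$.

Choose $\mathcal D\subseteq\mathcal D_n$ with $|\ln\#\mathcal D-\alpha n|\le L$. By (4.11) we may assume that $g\le K_1\sqrt{3R}$. We may also assume that $\Delta(\mathcal D,M)<n\delta_0$. Take $\mathcal E$, $\mathcal E_0$ and $p_i^*$ from Proposition 2. Call $i$ *exceptional* for $x$ if $|r_i^x-p_i^*|>2u$. By (4.12), each word of $\mathcal E\setminus\mathcal E_0$ has at most $KnR^{3/8}$ exceptional indices.

*Step 2: Choosing the profile.* For uniform $x\in\mathcal E$, the chain rule gives $\ln\#\mathcal E=\mathbb E\sum_iH(r_i^x)$. Entropy is Lipschitz near $Z$, and we have $R^{3/8}\le u$ and $|\ln\#\mathcal E-\alpha n|\le2L$. So if $\mu(p)$ is the fraction of indices with $p_i^*=p$, then
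$$\Big|\sum_p\mu(p)(H(p)-\alpha)\Big|\le Ku.$$
The nonzero values of $|H(p)-\alpha|$ on $Z$ are bounded below. We can therefore make this sum zero by removing mass at most $Ku$ from $\mu$. Write what remains as a combination of basic profiles, and round the coefficients down to multiples of $u$. This produces $\nu\in\mathcal N$ and $\beta$ with
$$\beta\nu\le\mu,\qquad1-Ku\le\beta\le1,\qquad\nu(p)\ge u/K\ \text{ whenever }\nu(p)>0.\tag{4.16}$$

*Step 3: Choosing the code.* Let $N=n+\lceil\sqrt n\rceil$ and $T=T_{\nu,N}$, with blocks indexed by $p$. Since $\mathcal N$ is finite and $n$ is large, $T$ contains a code $\mathcal C_0$ with $\lceil e^{NR}\rceil$ words and minimum distance at least $N(\delta_0-g+R/2)$. By (4.5), distinct words of $\mathcal C_0$ satisfy
$$\langle\bar c,\bar c'\rangle=\sum_pN_pt_p\le gN/2.\tag{4.17}$$

We bound the individual $t_p$ by a Johnson-type argument. Let $e$ be a unit vector, and suppose that $J\ge1$ words $c'\in\mathcal C_0$ have $\langle\bar c',e\rangle>\sqrt{gN}$. Summing over these words and using (4.17) gives
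$$J^2gN\le\Big\|\sum\bar c'\Big\|^2\le KJN+J^2gN/2.$$
Thus $J\le K/g\le K/R$.

Let $\bar c_p$ be the part of $\bar c$ in block $p$. Its length $\sqrt{N_pQ(\hat p)/2}$ does not depend on $c$. Join two words of $\mathcal C_0$ if $|N_pt_p|>\|\bar c_p\|\sqrt{gN}$ for some $p$. Taking $e=\pm\bar c_p/\|\bar c_p\|$ shows that this graph has maximum degree at most $K/R$. Since $e^{NR}/M\to\infty$, it has an independent set $\mathcal C$ of size $M$. By (4.16), every pair of distinct words in $\mathcal C$ satisfies
$$\max_p|t_p|\le K\sqrt{g/u}\le KR^{1/4}u^{-1/2}.\tag{4.18}$$

*Step 4: Using Proposition 1.* For each $p$ in the support of $\nu$, choose $\lfloor\beta\nu(p)n\rfloor$ indices with $p_i^*=p$, and identify them with coordinates in block $p$ of $T$. This is possible by (4.16) and the choice of $N$. Let $A$ be the set of chosen indices. Then $N-\#A\le Kun$.

Choose a constant $K_2$ such that $\rho:=1-K_2u$ satisfies $r_i\ge\rho\hat p_i$ whenever $i\in A$ is not exceptional. Set $\rho_i=\rho$ at these indices and $\rho_i=0$ elsewhere. This is a copying rule, because being exceptional depends only on the prefix.

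Apply Proposition 1 with $\theta=\sqrt{R/u}$. Since $M^2(N+1)^{q^2\#Z}e^{-L}\to0$, some outcome of $\varphi$ satisfies its conclusion for all pairs in $\mathcal C$. For each pair,
$$\sum_i(2-\rho_i-\rho_i')\le Kun.$$
The set $A$ takes the same proportion of each block, so (4.17) gives
$$\sum_{i\in A}t_i=\frac{\beta n}N\sum_pN_pt_p+O(1)\le\frac{gn}2+O(1).$$
Also, $\rho_i\rho_i'=\rho^2$ at all but $KnR^{3/8}$ indices of $A$. By (4.18),
$$2\sum_i\rho_i\rho_i't_i\le gn+KnR^{5/8}u^{-1/2}+O(1).$$
Substituting into (4.6), and using $\gamma\ge0$, we get
$$\frac1nd(\varphi(c),\varphi(c'))\ge\delta_0-g-K\big(R+R^{5/8}u^{-1/2}+\theta u+R/\theta\big).$$
Each term in the last bracket is at most $\sqrt{uR}$, because $u\ge R^{1/8}$. For small $R$ the right side is positive, so $\varphi(\mathcal C)$ consists of $M$ distinct words of $\mathcal D_n$. This proves (4.15). The limit in the theorem follows because $R^{1/2+\kappa}=o\big(\sqrt{R/\ln(1/R)}\big)$. ∎
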